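# Recognizing Computationally Manageable Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auction designer can make winner determination easy by limiting the combinations of assets on which bids are accepted. We ask whether the designer can tell which limits have this effect. Consider a grid of tracts with several licences ("bands") in each tract, and a rule that permits all translates of finitely many shapes. For one band, in any dimension, we classify every rule: winner determination is polynomial if all shapes have at most two assets or all lie along one direction, and it is NP-hard otherwise. When the number of bands is part of the rule, manageability is undecidable unless P = NP. This holds in the plane, even if each combination consists of at most four licences in two adjacent tracts. For explicitly listed structures, we show that no criterion with efficiently checkable certificates covers all the manageable cases, unless the polynomial hierarchy collapses. Both negative results rest on a new class of structures for which winners can be found by submodular minimization.

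## 1 Introduction

A seller of spectrum licences or mineral leases who accepts bids on combinations must be able to find the best set of nonconflicting bids. Rothkopf, Pekeč and Harstad [16] proposed to ensure this in advance, through the choice of permitted combinations. They showed that pairs, nested families, intervals, and rows and columns are safe choices, while triples and $2\times2$ squares are not. Many structures have since been added to both lists.

A designer needs more than a list of examples. Given a proposed family of combinations, the designer wants to know whether it is manageable, that is, whether an optimal outcome can be found in polynomial time whatever bids arrive. This paper asks whether a test for manageability exists. We obtain three answers.

The first concerns a grid with one asset in each tract and a rule that treats all locations alike. Here a simple test exists (Theorem 3). For connected shapes, pairs and intervals are the only manageable structures unless P = NP (Corollary 4).

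The second, our main result, is that no test exists once a tract may carry arbitrarily many licences. From any Turing machine we construct a finite set of shapes, each with at most four licences in two adjacent tracts of the plane. If the machine runs forever, winner determination for the translates of these shapes is polynomial. If it halts, winner determination is NP-hard (Theorem 10). Thus manageability is undecidable unless P = NP.

The third concerns families that are listed explicitly. Results on manageable structures usually supply a certificate, such as an ordering or a decomposition, that can be checked quickly and then used to find the winners. We exhibit a class of structures, all solved by one polynomial algorithm, that no such system of certificates can cover unless the polynomial hierarchy collapses (Theorem 8 and Corollary 9).

The main obstacle to such results is that the bidders decide which permitted combinations receive bids. A rule can make it possible to trace a computation, but it cannot make the bidders do so. When the machine runs forever, we therefore need an algorithm for every selection of combinations, including overlapping and incorrect fragments of computations. Section 5 provides it.

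## 2 Additional Background - Earlier Work

The survey [8] describes the structures of [16] along with those given by totally unimodular, balanced and perfect matrices. Conitzer, Derryberry and Sandholm [7] treat connected sets in an item graph of bounded treewidth. Gottlob and Greco [11] show that finding such a graph is NP-hard, and then give a larger manageable class that can be recognized efficiently. Chudnovsky and Rzążewski [6] give a polynomial algorithm when the conflict graph excludes a fixed long claw and a fixed biclique as induced subgraphs. Each of these conditions has efficiently checkable certificates.

Complete tests are known in two nearby settings. For conflict graphs of bounded degree, Korhonen [13] shows that treewidth determines the size of the best pure dynamic program, up to a polynomial. For finite-valued constraint languages, Thapper and Živný [19] give a decidable dichotomy. In the other direction, Raghavan and Spinrad [15] show that an algorithm may depend essentially on a promise that cannot be checked. Their example of well-covered graphs concerns unit weights, whereas our promise covers all bids at once. Brandt et al. [5] prove that the distributed complexity of local labelling problems on grids is undecidable. We know of no earlier undecidability theorem for the manageability of a geometric bidding rule. Hardness for particular shapes appears in [2], [3] and [16].

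We borrow several ideas. Parallel induced paths that obstruct one another through small bicliques are adapted from Bienstock [4]. Paths with forbidden pairs, and their use to encode satisfiability, come from Gabow, Maheshwari and Osterweil [9]. Computation along a path in the plane is familiar from snake tiling problems [1]. Our exchange argument is of the kind used to identify complements and substitutes in assignment problems, a subject that begins with Shapley [18].

## 3 Formulation of the Problem

A **structure** $\mathcal B$ is a family of finite nonempty sets of assets, called permitted combinations. An instance of **winner determination** lists finitely many members $B$ of $\mathcal B$, each with a rational bid $w(B)\ge0$. It asks for pairwise disjoint members of maximum total bid.

The **conflict graph** of $\mathcal B$ has the combinations as vertices, with two of them adjacent when they intersect. Outcomes are its independent sets. Conversely, let $G$ be a graph whose components all have at least three vertices. Take one asset for each edge, and one combination for each vertex, consisting of the edges at that vertex. The resulting structure $\mathcal B(G)$ has conflict graph $G$, and every asset lies in exactly two of its combinations.

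**Observation 1** *Permitting all singletons as well does not change whether winner determination is polynomial.*

**Proof:** Accept every singleton bid provisionally. Replace each other bid by $\max\{0,\,w(B)-\sum_{x\in B}w(\{x\})\}$ and solve this instance. Each winner of positive reduced value then displaces the singletons that it contains. ∎

In a geometric auction the assets are the elements of $\mathbb Z^d\times\{1,\dots,b\}$. The first coordinate is the **tract** and the second is the **band**. A **rule** is a finite family of finite nonempty sets of assets, called **shapes**. It permits every translate of a shape by a vector of $\mathbb Z^d$. A rule is **manageable** if winner determination for that fixed rule is solvable in polynomial time.

All our hardness proofs use one device. Contracting one of the three parallel classes of edges in the hexagonal lattice gives the square lattice, so we may speak of horizontal edges in either lattice. A **frame** is an induced subgraph of the conflict graph obtained from one of these lattices by replacing every edge with a path of length at least two. It is **periodic** if two independent translations of the tracts preserve it and shift the square lattice one step right and one step up. A **detour** is a replacement for one horizontal path that has the same ends, has length of the opposite parity, and again yields a frame.

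**Lemma 2** *If the conflict graph of a rule has a periodic frame with a detour, then winner determination is NP-hard, even when every submitted bid equals 1.*

**Proof:** Computing the independence number $\alpha(H)$ of a planar graph $H$ of maximum degree three is NP-hard [10]. In polynomial time, such a graph can be drawn as a subdivision in a square grid of polynomial size [20]. Enlarge the drawing by a factor of three. On each edge that is drawn entirely vertically, replace the middle third of one enlarged step by a three-step bump to the right. Every edge now has a horizontal step.

By periodicity, every horizontal path of the frame has a translate of the given detour. The detour is finite and the shapes are bounded. After enlarging the drawing by a further constant factor, we can therefore select one horizontal step on each edge of $H$ so that the corresponding detours are pairwise disjoint and nonadjacent.

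The drawing gives an induced subdivision of $H$ in the frame. In the hexagonal case, we include the path of a contracted edge when the drawing uses edges at both of its ends. This gives a subdivision because the degrees are at most three.

Use the selected detour on each edge of $H$ whose path has even length. In the resulting induced subgraph $H'$, every edge of $H$ has become a path of odd length. Subdividing an edge twice raises the independence number by exactly one [14], so
$$\alpha(H')=\alpha(H)+\tfrac12\bigl(|V(H')|-|V(H)|\bigr).$$
Submit a bid of 1 on each vertex of $H'$. ∎

## 4 Single-Band Structures

Suppose that $b=1$, so that shapes are subsets of $\mathbb Z^d$. Call a rule **linear** if there is one line through the origin that contains every difference of two points of the same shape.

**Theorem 3** *A single-band rule is manageable if it is linear or if all its shapes have at most two assets. For every other single-band rule, winner determination is NP-hard.*

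**Proof:** Combinations of size at most two are handled by weighted matching [16]. For a linear rule, treat each line in the given direction separately and sort its combinations by their first asset. There are finitely many shapes, so conflicting combinations are within a constant distance of each other in this order. A dynamic program that remembers a constant number of previous decisions finds an optimal outcome.

For the remaining rules we apply Lemma 2. Let $L$ be a sufficiently large constant. We first construct a periodic frame.

*Case 1: some shape $T$ is not contained in a line.* Identify the translate $T+x$ with $x$, and put $D=T-T$. Distinct points conflict exactly when their difference lies in $D$.

Choose $u,v\in D$ spanning a parallelogram of maximum area. The area is a convex function of $u$, so we may take $u$ to be a vertex of the convex hull of $D$. By maximality, $iu+jv\in D$ implies $|i|,|j|\le1$. Also, $u+v$ and $u-v$ cannot both lie in $D$, since they span twice the area. Changing the sign of $v$ if necessary, assume that $u-v\notin D$.

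If $u+v\notin D$, then $\mathbb Zu+\mathbb Zv$ induces the square lattice. The points $iu+jv$ with $L\mid i$ or $L\mid j$ form a periodic frame.

If $u+v\in D$, then $\mathbb Zu+\mathbb Zv$ induces the triangular lattice. From each point $L(iu+jv)$ with $i+j\equiv1\pmod3$, take three straight paths of $L$ steps, in the directions $u$, $v$ and $-u-v$. These paths subdivide a hexagonal lattice. The subdivision is induced: paths without a common end are far apart, and $ku-lv\notin D$ for $k,l\ge1$, with the same holding for any two of the three directions. So this too is a periodic frame.

In both subcases, call the paths in direction $u$ horizontal.

*Case 2: every shape is contained in a line.* There are then a shape $T$ with at least three points and a shape $S$ with at least two points, lying in different directions. Translate them so that $T$ has end points $0,u$ and $S$ has end points $0,v$. Choose $c\in T-\{0,u\}$.

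For each $j$, the combinations $T+iu+jLv$, $i\in\mathbb Z$, induce an infinite path, which we call row $j$. For each $i\equiv jL\pmod{2L}$, add the combinations
$$S+c+iu+(jL+k)v,\qquad 0\le k<L.$$
They form a path that meets the rows only at the assets $c+iu+jLv$ and $c+iu+(j+1)Lv$. Each of these assets belongs to exactly one combination of its row, because $c$ lies strictly between $0$ and $u$. Different added paths use disjoint assets. We obtain an induced brick wall, which is a periodic hexagonal frame. Contract one of its two classes of row paths, and call the other class horizontal.

*The detour.* In both cases, a horizontal path consists of translates of $T$ taken in $L$ steps of $u$. Moreover, $|T|\ge3$, and some linear function $\lambda$ attains its maximum on $T-T$ only at $u$.

Write $u=a'-a$ with $a,a'\in T$, choose a third point $c\in T$, and put $p=c-a$ and $q=a'-c$. Both $\lambda(p)$ and $\lambda(q)$ are less than $\lambda(u)$, and their sum is $\lambda(u)$. Hence both are positive.

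In the middle of the path, replace two steps $u,u$ by the three steps $p,u,q$. Any two consecutive steps now increase $\lambda$ by more than $\lambda(u)$, so the new path is induced. For large $L$, its new vertices are far from all other paths of the frame. Its length has changed by one, so it is a detour. ∎

Call a shape **connected** if any two of its tracts are joined within it by steps between adjacent tracts. For such shapes the family need not be finite.

**Corollary 4** *Suppose that there is one band and that all translates of an arbitrary family of finite connected shapes are permitted. Winner determination is polynomial if all shapes have at most two assets, or if all are intervals parallel to one axis. Otherwise it is NP-hard.*

**Proof:** The two algorithms are in [16]. A connected shape contained in a line is an interval parallel to an axis. So in every other case, some one or two shapes already form a rule that is NP-hard by Theorem 3. ∎

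## 5 Confined Structures

We now describe the manageable class that underlies the remaining results.

A **network** consists of a set of **sites**, each even or odd, and two disjoint sets of pairs of sites, called **links** and **clashes**. Every link and every clash joins an even site to an odd site. A site is **guarded** if it belongs to a clash. Some unguarded sites are designated as **roots**.

A network $\mathcal N$ defines a graph $G(\mathcal N)$ with two vertices, $v_1$ and $v_2$, for each site $v$. Its edges are as follows.

- A link $uv$ gives the two edges $u_1v_1$ and $u_2v_2$.
- A clash $uv$ gives all four edges $u_iv_j$.
- A root $r$ gives the edge $r_1r_2$.

A set of sites is **clear** if it contains no clash, and **connected** if it is connected by the links within it. A **fork** is a finite clear set $Q\cup\{x,y\}$ such that:

- $Q$ is connected and contains a root;
- $x$ and $y$ are distinct guarded sites outside $Q$, each linked to a site of $Q$.

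The network is **confined** if it has no fork. We then also call the structure $\mathcal B(G(\mathcal N))$ confined. Its assets are named by the edges of $G(\mathcal N)$, so the network can be read from the structure. Deleting sites cannot create a fork, so for winner determination we may restrict the network to the finitely many sites that carry bids.

No outcome uses both sites of a clash. We can therefore decide first which site of each clash to give up. Let $K$ be the set of clashes. A set $Z\subseteq K$ **closes** the odd site of every clash in $Z$ and the even site of every clash outside $Z$. All other sites are **open** under $Z$. Let $F(Z)$ be the largest value of an outcome that uses only open sites. Then $\max_Z F(Z)$ is the optimal revenue.

The following algorithm finds an optimal outcome when $\mathcal N$ is confined.

INPUT: A finite network $\mathcal N$ and bids on the vertices of $G(\mathcal N)$.

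1. Apply a submodular minimization algorithm to $-F$, obtaining a set $Z^*$. Whenever it requests a value $F(Z)$, compute this value by a minimum cut.
2. Return an outcome attaining $F(Z^*)$.

Its correctness depends on the next theorem.

**Theorem 5** *If $\mathcal N$ is finite and confined, then for all bids and all $Z,Z'\subseteq K$,*
$$F(Z)+F(Z')\le F(Z\cup Z')+F(Z\cap Z').$$

**Proof:** An even site is open when all its clashes are in the chosen set, and an odd site is open when none of them is. This gives three facts.

- An even site open under $Z$ or $Z'$ is open under $Z\cup Z'$.
- An odd site open under $Z$ or $Z'$ is open under $Z\cap Z'$.
- A site open under both $Z$ and $Z'$ is open under both $Z\cup Z'$ and $Z\cap Z'$.

Let $I$ and $J$ attain $F(Z)$ and $F(Z')$. We redistribute their members into an outcome $I^+$ for $Z\cup Z'$ and an outcome $I^-$ for $Z\cap Z'$. The vertices of $I\cap J$ go into both.

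Let $E$ be the graph on $I\triangle J$ formed by the link edges and root edges only. It is bipartite, with sides $I-J$ and $J-I$. Call a vertex of $E$ **pinned** if its site is open under exactly one of $Z,Z'$. The site of a pinned vertex is guarded. The site of any other vertex of $E$ is open under both.

*Claim: no path of $E$ between two pinned vertices has an odd number of root edges.*

Suppose otherwise, and let $P$ be a shortest such path. It has no pinned interior vertex, since splitting at one would give a shorter such path. Let $x,y$ be the sites of its ends, and let $Q$ be the set of sites of its interior vertices.

Roots are unguarded, so every root edge of $P$ joins interior vertices. Hence $Q$ is connected and contains a root, and $x$ and $y$ are linked to $Q$. The sites of $Q$ are open under both $Z$ and $Z'$, so $x,y\notin Q$. Each of $Q\cup\{x\}$ and $Q\cup\{y\}$ is entirely open under one of $Z,Z'$, and is therefore clear.

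If $x=y$, then $P$ has an even number of link edges, and so has odd length. Its ends then lie on opposite sides of $E$. This would make $x$ open under both $Z$ and $Z'$, which is false.

If $x$ and $y$ clash, then $P$ has an odd number of link edges, and so has even length. Its ends then lie both in $I$ or both in $J$. This is impossible, because they are adjacent in $G(\mathcal N)$.

Thus $Q\cup\{x,y\}$ is a fork. This contradiction proves the claim.

In each component of $E$, send one side to $I^+$ and the other to $I^-$. Call a vertex *aligned* if it is even and goes to $I^+$, or is odd and goes to $I^-$. Alignment is preserved along link edges and reversed along root edges. By the claim, we can choose the sides so that every pinned vertex is aligned.

The three facts now show that $I^+$ uses only sites open under $Z\cup Z'$, and $I^-$ only sites open under $Z\cap Z'$. In particular, neither contains a clash edge. Neither contains a link edge or a root edge, by construction and because the vertices of $I\cap J$ have no neighbors in $I\cup J$. So both are outcomes, and $w(I^+)+w(I^-)=w(I)+w(J)$. ∎

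**Theorem 6** *On confined structures, the algorithm finds an optimal outcome in polynomial time.*

**Proof:** The open sites under any $Z$ form a clear set, so only link edges and root edges join their vertices. Coloring $v_i$ by the parity of $v$ plus $i$ shows that these edges form a bipartite graph. Thus $F(Z)$ is the maximum weight of an independent set in a bipartite graph, which one minimum cut determines. By Theorem 5, $-F$ is submodular. A submodular function can be minimized in strongly polynomial time from an oracle for its values [17]. ∎

The algorithm never checks that the network is confined. The next section shows that, in general, it could not afford to.

## 6 Maze-Based Structures

A **maze** is a directed graph with designated **start** nodes, **goal** nodes and **forbidden pairs** of distinct arcs. Parallel arcs are allowed and loops are not. Every node has at most two entering and at most two leaving arcs. Starts have no entering arcs, goals have no leaving arcs, and no node is both. Each arc belongs to finitely many forbidden pairs. A **run** is a directed path that begins at a start and contains no forbidden pair.

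We turn a maze into a network in four steps.

1. Make each node an even site, and make each start a root.
2. Replace each arc by a path of links of even length. A length of $2k+10$ suffices for an arc that belongs to $k$ forbidden pairs.
3. If two arcs $e,f$ leave a node, add a clash between the site of $e$ at distance one from that node and the site of $f$ at distance two from it. Do the same if two arcs enter a node. Call these sites **gates**.
4. For each forbidden pair $\{e,f\}$, add a clash between an even site of $e$ and an odd site of $f$. Use sites that belong to no other clash and are at distance at least three from both ends of their arcs.

We will attach further sites to this network. They will include no roots, and they will be joined to it only by links at goals.

**Lemma 7** *(a) If no run reaches a goal, then the network is confined, whatever is attached in this way.*

*(b) If a run reaches a goal $t$, then the vertices of its sites induce a path of odd length from $t_1$ to $t_2$.*

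**Proof:** (a) Let $W$ be a finite, clear, connected set containing a root $r$. Call an arc *full* if all its sites, including both ends, lie in $W$. Because of the gates, at most one full arc enters any node, and at most one leaves it.

Let $R$ be the maximal directed path of full arcs from $r$, possibly of length zero. By step 4 it is a run, so it contains no goal. No other arc at a node of $R$ is full. In particular, a full arc leaving its last node would either extend $R$ or be a second full arc entering one of its nodes.

Hence $W$ is a tree. It consists of $R$ and of stubs that begin at nodes of $R$ and end in the interior of other arcs. A stub on an entering arc stops before its gate, because the opposing gate lies on $R$. The same holds for a stub on an arc leaving any node of $R$ except the last. If two arcs leave the last node, at most one of their stubs reaches its gate. A stub that stops before its gate contains no guarded site. Therefore all guarded sites of $W$ lie on one path that begins at $r$.

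Suppose that $W=Q\cup\{x,y\}$ is a fork with $r\in Q$. One of $x,y$ then separates the other from $r$ in the tree $W$. But each is joined to $r$ through $Q$ alone, a contradiction.

(b) A run uses at most one entering and one leaving arc at each node, and contains no forbidden pair. So its sites are clear, and their links form a path. The two copies of this path are joined only by the edge at its root. ∎

The part that we attach is a **grid**. It has an even site for each point of the square lattice, and a path of six links for each lattice edge. To each horizontal path, with interior sites $h^1,\dots,h^5$ from left to right, we assign a goal $t$ of its own. We then add an odd site $y$, an even site $z$, the links
$$h^1t,\qquad ty,\qquad zh^3,$$
and the clash $yz$. In the resulting graph $G(\mathcal N)$, every vertex has degree at most four.

The first copies of the lattice sites and of the six-link paths form a frame. Suppose that a run from a root $r$ reaches $t$. By Lemma 7(b), the segment $h^1_1,h^2_1,h^3_1$ of length two can be replaced by the path
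$$h^1_1,\ t_1,\ \dots,\ r_1,\ r_2,\ \dots,\ t_2,\ y_2,\ z_1,\ h^3_1 \tag{1}$$
of odd length. This path is induced, and its interior has no neighbors in the frame other than its two ends. Thus a run that reaches a goal gives a detour.

**Theorem 8** *Given a 3-CNF formula $\varphi$ and an integer $m$ in unary, one can construct in polynomial time a structure $\mathcal B(\varphi,m)$, with at most four assets in each combination, that has the following properties.*

*(a) If $\varphi$ is unsatisfiable, the structure is confined.*

*(b) If $\varphi$ is satisfiable, then, given a satisfying assignment, the independent set problem for any planar graph with maximum degree three and at most $m$ vertices reduces in polynomial time to winner determination on this one structure.*

**Proof:** For the $i$th clause, take arcs $a_i\to a_{i+1}$, $a_i\to b_i$ and $c_i\to a_{i+1}$, and two parallel arcs $b_i\to c_i$. Label $a_i\to a_{i+1}$ and the two parallel arcs with the three literals of the clause. Forbid every pair of arcs with complementary labels. Let the first node $a_1$ be the start and the last node be the goal. A run reaches the goal exactly when $\varphi$ is satisfiable, and a satisfying assignment supplies such a run.

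Take a finite part of the grid, large enough for the drawings in Lemma 2 of graphs with $m$ vertices. Give each horizontal path its own copy of the maze, and let $\mathcal B(\varphi,m)$ be the resulting structure. Lemma 7(a) proves (a). If $\varphi$ is satisfiable, every horizontal path has a detour (1), and these detours use separate copies of the maze. The reduction in Lemma 2 then proves (b). ∎

A **certificate system** consists of two polynomial-time algorithms. The first accepts or rejects a finite structure together with a certificate of polynomial length. The second finds an optimal outcome, given a structure, any accepted certificate for it, and any bids.

**Corollary 9** *If some certificate system accepts a certificate for every finite confined structure with combinations of size at most four, then* $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, *and so the polynomial hierarchy collapses.*

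**Proof:** Fix a polynomial reduction from 3-CNF satisfiability to independent set in planar graphs of maximum degree three. Let the polynomial $m(n)$ bound the number of vertices produced from formulas of length $n$. For each $n$ there are two possibilities, and the advice says which one holds.

First, suppose that no satisfiable $\varphi$ of length $n$ has an accepted certificate for $\mathcal B(\varphi,m(n))$. By Theorem 8(a), a formula of length $n$ is then unsatisfiable exactly when its structure has an accepted certificate.

Otherwise, some satisfiable $\varphi_0$ of length $n$ has such a certificate. Include $\varphi_0$, a satisfying assignment and the certificate in the advice. By Theorem 8(b), the second algorithm of the system now decides the satisfiability of every formula of length $n$ in polynomial time.

Thus unsatisfiability is in NP/poly. The collapse, to the third level, is Yap's theorem [21]. ∎

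## 7 Multi-Band Structures

To obtain a geometric rule, we need a maze that looks the same in every tract.

A **walker** is a deterministic finite automaton that travels on $\mathbb Z^2$. It has a start state and a different, unique halting state. In each non-halting state it does one of three things before entering its next state.

- It moves to an adjacent tract, or stays where it is.
- It writes a bit in its current tract.
- It reads the bit in its current tract, and chooses the next state accordingly.

A walker is **careful** if, when started on an unwritten plane, it never writes in a tract twice and never reads an unwritten tract.

From any Turing machine $M$ we can construct a careful walker that halts exactly when $M$ halts on a blank tape. We may assume that the tape is infinite only to the right. The configuration at time $j$ is then a word of length $j+1$, with the state attached to the scanned symbol. Enclose this word in end markers, and code each symbol by a block of bits of fixed length.

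The walker first writes configuration 0 in row 0. It scans row $j$ from marker to marker, writing configuration $j+1$ in row $j+1$ as it goes. Finite memory suffices, because each new symbol depends on three consecutive old ones, and the word grows by one blank cell at the right marker. The walker then returns along row $j+1$ to its left marker and repeats. It halts when it sees a halting state of $M$.

By inserting states in which the walker merely stays in place, we may arrange that no transition enters the start state, none leads from a state to itself, and at most two enter any state.

**Theorem 10** *From a Turing machine $M$ one can compute a number $b$ and a rule on $\mathbb Z^2\times\{1,\dots,b\}$ with the following properties. Each shape has at most four assets, which lie in one tract or in two adjacent tracts. Each asset belongs to exactly two permitted combinations. Moreover:*

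*(a) if $M$ does not halt on a blank tape, the rule is manageable;*

*(b) if $M$ halts on a blank tape, winner determination is NP-hard.*

*Consequently, unless* P = NP, *no algorithm decides whether a given rule is manageable.*

**Proof:** *The maze.* Take a careful walker for $M$. The nodes are the pairs $(p,q)$ of a tract and a state. Nodes with the start state are starts, and nodes with the halting state are goals. A move or a write gives one arc from $(p,q)$. A read gives two arcs, one for each possible answer. For each tract $p$ and bit $\sigma$, forbid every pair consisting of an arc that writes $\sigma$ at $p$ and an arc that reads $1-\sigma$ at $p$.

Every run follows the true computation of the walker from its starting tract. Indeed, suppose that it has done so up to a read at $p$. Since the walker is careful, the run has already used an arc that writes at $p$. The arc with the wrong answer is therefore forbidden. So if $M$ does not halt, no run reaches a goal.

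Now suppose that $M$ halts. The true computation contains no forbidden pair, because each tract is written at most once. It also visits no node twice. Written bits never change, so after returning to a node the walker would repeat the same steps forever. The computation is therefore a run that reaches a goal.

*The rule.* Turn the maze into a network as in Section 6, making the same choices in every tract. Attach the infinite grid, assigning the goal in tract $p$ to the horizontal path from $p$ to $p+(1,0)$. Call the result $\mathcal N$. Translations act freely on the vertices and edges of $G(\mathcal N)$, with finitely many orbits.

Place each node and lattice site in its own tract. The sites of an arc that stays in one tract go in that tract. The path of an arc that moves is divided between its two tracts at a link next to its midpoint. For a grid path going right or up from $p$, place the first four interior sites in $p$ and the fifth in the next tract. Place the associated sites $y,z$ in $p$. Every clash now lies within one tract. Each vertex of $G(\mathcal N)$ has at most one edge to another tract, and that tract is adjacent to its own.

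Use one band for each orbit of edges. Place the asset of an edge in the tract of one of its ends, making the same choice throughout the orbit. Take one shape for each orbit of vertices, consisting of the assets of the edges at a representative vertex. This rule permits exactly the combinations of $\mathcal B(G(\mathcal N))$, and it has the stated form.

*Its complexity.* If $M$ does not halt, then $\mathcal N$ is confined by Lemma 7(a), and Theorem 6 gives (a). If $M$ halts, the grid gives a periodic frame and (1) gives a detour, so Lemma 2 gives (b).

If P ≠ NP, the rule is thus manageable exactly when $M$ does not halt. A test for manageability would decide the halting problem. ∎

By Observation 1, conclusions (a) and (b) remain true when bids on all single licences are also accepted. The dimension cannot be lowered to one, since the dynamic program in Theorem 3 works on a line for any fixed number of bands.

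The bands can also be exchanged for a coarser period. The map $(x,y,k)\mapsto(bx+k,y)$ turns our rule into one with a single asset in each tract, in which shapes are translated by the vectors of $b\mathbb Z\times\mathbb Z$. So the test in Theorem 3 depends on permitting all translates. Unless P = NP, no test exists when the translations are restricted to a sublattice specified with the rule.

## 8 Concluding Remarks

For uniform rules with one asset in each tract, the boundary of manageability is simple, and for connected shapes the list in [16] is complete unless P = NP. For general rules, under the same assumption, the boundary is not computable. For listed structures, any sufficient condition with efficiently checkable certificates leaves out structures that one polynomial algorithm solves, unless the polynomial hierarchy collapses. A designer who insists on such a certificate must therefore give up some manageable designs.

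These results have limits. The rules in Theorem 10 are artificial, and their number of bands grows with the machine. We do not know whether manageability is decidable for a fixed number of bands greater than one, or for shapes of at most three assets. We also do not know whether every rule is either polynomial or NP-hard. Finally, the results concern exact winner determination. For each fixed geometric rule, the shifting method of Hochbaum and Maass [12] comes within any fixed percentage of the optimal revenue in polynomial time.

## References

[1] Adleman, L., J. Kari, L. Kari, D. Reishus and P. Sosík, "The Undecidability of the Infinite Ribbon Problem: Implications for Computing by Self-Assembly", *SIAM Journal on Computing* **38** (2009), pp. 2356-2381.

[2] Beauquier, D., M. Nivat, E. Rémila and M. Robson, "Tiling Figures of the Plane with Two Bars", *Computational Geometry* **5** (1995), pp. 1-25.

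[3] Berman, F., D. Johnson, T. Leighton, P. W. Shor and L. Snyder, "Generalized Planar Matching", *Journal of Algorithms* **11** (1990), pp. 153-184.

[4] Bienstock, D., "On the Complexity of Testing for Odd Holes and Induced Odd Paths", *Discrete Mathematics* **90** (1991), pp. 85-92.

[5] Brandt, S., et al., "LCL Problems on Grids", *Proceedings of PODC* (2017).

[6] Chudnovsky, M. and P. Rzążewski, "Max Weight Independent Set in Graphs with No Long Claws nor Large Induced Bicliques", arXiv:2611.00411 (2026).

[7] Conitzer, V., J. Derryberry and T. Sandholm, "Combinatorial Auctions with Structured Item Graphs", *Proceedings of AAAI* (2004).

[8] de Vries, S. and R. V. Vohra, "Combinatorial Auctions: A Survey", *INFORMS Journal on Computing* **15** (2003), pp. 284-309.

[9] Gabow, H. N., S. N. Maheshwari and L. J. Osterweil, "On Two Problems in the Generation of Program Test Paths", *IEEE Transactions on Software Engineering* **SE-2** (1976), pp. 227-231.

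[10] Garey, M. R. and D. S. Johnson, "The Rectilinear Steiner Tree Problem is NP-Complete", *SIAM Journal on Applied Mathematics* **32** (1977), pp. 826-834.

[11] Gottlob, G. and G. Greco, "Decomposing Combinatorial Auctions and Set Packing Problems", *Journal of the ACM* **60** (2013).

[12] Hochbaum, D. S. and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI", *Journal of the ACM* **32** (1985), pp. 130-136.

[13] Korhonen, T., "Lower Bounds on Dynamic Programming for Maximum Weight Independent Set", *Proceedings of ICALP* (2021), arXiv:2102.06901.

[14] Poljak, S., "A Note on Stable Sets and Colorings of Graphs", *Commentationes Mathematicae Universitatis Carolinae* **15** (1974), pp. 307-309.

[15] Raghavan, V. and J. Spinrad, "Robust Algorithms for Restricted Domains", *Journal of Algorithms* **48** (2003), pp. 160-172.

[16] Rothkopf, M. H., A. Pekeč and R. M. Harstad, "Computationally Manageable Combinatorial Auctions", DIMACS Technical Report 95-09 (1995). Journal version in *Management Science* **44** (1998), pp. 1131-1147.

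[17] Schrijver, A., "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time", *Journal of Combinatorial Theory, Series B* **80** (2000), pp. 346-355.

[18] Shapley, L. S., "Complements and Substitutes in the Optimal Assignment Problem", *Naval Research Logistics Quarterly* **9** (1962), pp. 45-48.

[19] Thapper, J. and S. Živný, "The Complexity of Finite-Valued CSPs", *Journal of the ACM* **63** (2016).

[20] Valiant, L. G., "Universality Considerations in VLSI Circuits", *IEEE Transactions on Computers* **C-30** (1981), pp. 135-140.

[21] Yap, C. K., "Some Consequences of Non-Uniform Conditions on Uniform Classes", *Theoretical Computer Science* **26** (1983), pp. 287-300.
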